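# Rank-transformed subsampling beyond first order: finite-sample bounds for the actual size and power

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rank-transformed subsampling calibrates an aggregate of $L$ exchangeable test statistics, using subsamples of size $m$ from $n$ observations. Guo and Shah showed that its critical value has bias $o(\sqrt{m/n})$ under local alternatives. Their theorem concerns a variant that needs two independent datasets, and it does not account for the dependence between the critical value and the test statistic. We prove a finite-sample bound for the original algorithm, with constants free of $L$ and no smoothness assumption on the copula. Suppose local perturbations of the data distribution move the copula only at second order, and at least $n/m$ permutations are used. Then the actual size and power are within $(m/n)^{2/3}$ of those of the oracle test, up to a logarithmic factor. The rate improves to $(m/n)\log(n/m)$ under a condition on a single statistic, which holds for hunt-and-test procedures with arbitrary hunting algorithms. This rate is optimal apart from the logarithm. We also prove, under weaker hypotheses than theirs, the one-sample theorem that Guo and Shah conjectured.

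## 1 Introduction

A test that splits the data at random can give different answers on the same dataset, and each of its stages sees only part of the sample. Both defects are reduced by running it $L$ times and aggregating the results into one statistic $S_n$. The difficulty is calibration: each run has a known null distribution, but the copula of the runs is unknown.

Guo and Shah (2025), henceforth GS, estimate this copula from the ranks of statistics computed on subsamples of size $m=o(n)$. The subsamples come from cutting each of $J$ random permutations of the data into $K=\lfloor n/m\rfloor$ blocks. The resulting critical value $\tilde c$ is meant to imitate the level-$\alpha$ critical value $c$ of an oracle that knows the limiting null distribution.

Their main theorem on power (GS, Theorem 4) says that $\tilde c-c$ has truncated mean $o(\sqrt{m/n})$. With the recommended $m=\lfloor n/\log n\rfloor$ this scale decays very slowly, so the true order of the error matters. The theorem gives no further rate. It is proved for a variant of the algorithm that uses two independent datasets. It also evaluates power as though $\tilde c$ were independent of $S_n$, which can change the order of the error.

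**Example 1 (Dependence matters at first order).** Let $X_i\sim\mathcal N(0,1)$ and $L=2$, and aggregate by the maximum. Given a sample whose sum has sign $s$, draw the two statistics from the density $1+s(1-2u)(1-2v)$ on $[0,1]^2$. Unconditionally they are independent uniforms at every sample size. All hypotheses of GS's Theorem 4 therefore hold, with $c=\sqrt{1-\alpha}$. Yet for any $J$,
$$\mathbb P(S_n>\tilde c)=\alpha+\tfrac2\pi c^2(1-c)^3(1-2c)\sqrt{m/n}+o(\sqrt{m/n}).$$

Here a small change in the mean changes the copula at first order. We shall show that the error is much smaller when this does not happen. There is, however, a limit to the improvement.

**Example 2 (The order $m/n$ cannot be improved).** Keep the data and the aggregation. Take the normalised sums over two disjoint halves of the sample, each transformed by $\Phi$. These statistics are independent under every data distribution. Nevertheless, for $m=\lfloor n/\log n\rfloor$ and $J\ge K^5$,
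$$\mathbb P(S_n>\tilde c)=\alpha-\tfrac12\phi(\Phi^{-1}(c))^2\,m/n+o(m/n).$$

### 1.1 Existing results and related literature

Merging rules that are valid under arbitrary or exchangeable dependence must protect against the worst copula (Vovk and Wang, 2020; Gasparin et al., 2025). Ritzwoller and Romano (2023) study the reproducibility of aggregated statistics, and Fava (2025) proves a central limit theorem for estimators that use multiple splits. Aggregates need not be asymptotically normal, however (Kim and Ramdas, 2024). Subsampling accommodates such limits (Politis and Romano, 1994; Romano and Shaikh, 2012). To our knowledge, GS's Theorem 4 is the sharpest existing guarantee for its rank-transformed version.

Our proof draws on several earlier ideas. That a resampling distribution resembles the sampling distribution at a random local alternative is familiar from Beran (1997). Approximating conditioned or exchangeable laws by product measures and their mixtures goes back to Diaconis and Freedman (1980) and Csiszár (1984). Austin (2019) obtains such approximations by conditioning on a partition of low entropy.

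We also need a moment bound for the Hájek remainder of a U-statistic of growing order; see Minsker (2022) and especially Ritzwoller and Syrgkanis (2024). The latter's deviation bound contains powers of $\log n$, which are too large when $n/m\approx\log n$. We derive the version we need by the global hypercontractivity method of Keevash et al. (2024) and Keller et al. (2023). We prove these tools for completeness and claim no novelty for them.

### 1.2 Main contributions and organisation of the paper

All our results concern the original, one-sample algorithm.

1. Theorem 1 bounds $\tilde c$ in finite samples, for every $L$ and every monotone aggregation function.
2. Theorem 2 bounds the probability that the test and the oracle reach different decisions. Up to logarithms, the rate is $(m/n)^{2/3}$, or $m/n$ under a condition on the marginal distribution. The theorem requires $J$ to grow, and the copula to be stable over a neighbourhood of the data distribution. Example 1 shows that stability along one sequence, as assumed by GS, is insufficient.
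3. Theorem 3 is a central limit theorem for $\tilde c$, for any $J$, under weaker hypotheses than those of GS. It implies both conclusions of their Theorem 4.

Section 2 recalls the method and Section 3 states the theory. Section 4 treats hunt-and-test procedures, including the running example of GS. Section 5 lists open questions. All proofs are in the appendices.

## 2 Method

### 2.1 Setup

Let $X=(X_1,\dots,X_n)$ be iid from $P$, which may be a null or an alternative and may depend on $n$. From $k$ observations and external randomness we compute $T_k=(T_k^{(1)},\dots,T_k^{(L)})$, which is exchangeable under $P$. Let $F_0$ be the known continuous null limit of each coordinate. Let $S_n=S(T_n)$, where $S$ is non-decreasing in each coordinate, and let $G_n$ be its distribution function.

Put $R(u)=S(F_0^{-1}(u_1),\dots,F_0^{-1}(u_L))$. We regard $R$ as a non-decreasing map from $[0,1]^L$ to $[-\infty,\infty]$, and clip arguments that fall outside the cube. Fix a random vector $C$ with uniform marginals; in applications it is the limiting null copula. Let $G$ be the distribution function of $R(C)$. The oracle rejects when $S_n>c:=G^{-1}(1-\alpha)$.

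**Notation.** Scalar functions and shifts act on vectors coordinatewise, and $Pf=\int f\,dP$. For iid data from $Q$, let $\mu_Q$ be the law of $T_m$, let $F_Q$ be the average of its marginal distribution functions, and let $U_Q=F_Q(T_m)$. The Prokhorov distance $\pi(Y,Y')$ is the infimum of those $\varepsilon$ for which some coupling has $\mathbb P(\|Y-Y'\|_\infty>\varepsilon)\le\varepsilon$. It is at most the total variation distance. We write $\kappa$ for universal constants.

### 2.2 Rank-transformed subsampling

The following is Algorithm 2 of GS. We assume $K\ge3$, and $K\to\infty$ in all limits.

**Subsampling.** Draw $J$ independent uniform permutations of the data and take $K$ disjoint blocks of size $m$ from each. Compute $T_m$ on each of the $B=JK$ blocks with fresh external randomness, giving rows $\hat H_1,\dots,\hat H_B$. Let $\hat\mu$ be the empirical law of the rows, and $\hat F$ the empirical distribution function of all $BL$ entries.

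**Rank transform.** Let $\tilde G$ be the empirical distribution function of
$$R\big(\hat F(\hat H_b)-1/(2BL)\big),\qquad b=1,\dots,B.$$
Reject when $S_n>\tilde c:=\tilde G^{-1}(1-\alpha)$.

## 3 Theory

### 3.1 The critical value and behaviour under the null

We measure the stability of the copula by
$$\omega(D)=\sup_{Q\in\mathcal Q(D)}\pi(U_Q,C),\qquad \mathcal Q(D)=\{Q:\ dQ/dP\le2,\ \ n\chi^2(Q,P)\le D\}.$$
Members of $\mathcal Q(D)$ need not belong to the statistical model. The total variation hypothesis of GS implies $\omega(0)=o(\sqrt{m/n})$.

Since $\mathrm d_{\rm TV}(Q^m,P^m)\le\sqrt{Dm/n}$ on $\mathcal Q(D)$, every statistic satisfies $\omega(D)\le\omega(0)+\sqrt{Dm/n}$. A copula that responds only at second order has $Dm/n$ in place of its square root.

The next condition involves only the marginal distribution.

**Condition 1 (Finite-dimensional marginal).** There are $A\ge1$ and points $x_1,\dots,x_d$ such that, for all $D\ge1$ and $Q,Q'\in\mathcal Q(D)$,
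$$\|F_Q-F_{Q'}\|_\infty\le A\Big\{\max_i|F_Q(x_i)-F_{Q'}(x_i)|+Dm/n\Big\}.$$

For $0<\varepsilon<\alpha\wedge(1-\alpha)$, let $c_\pm(\varepsilon)$ be the $(1-\alpha\pm\varepsilon)$-quantile of $R(C\pm\varepsilon)$. For larger $\varepsilon$, set $c_\pm(\varepsilon)=\pm\infty$. Thus $c_-(\varepsilon)\le c\le c_+(\varepsilon)$. Put $e_n=m/n+B^{-1/2}$.

**Theorem 1 (Finite-sample behaviour).** *There is a universal constant $\kappa$ for which the following hold.*

*(i) For every integer $M\ge2$ and every $x\ge2$, we have $c_-(\varepsilon)\le\tilde c\le c_+(\varepsilon)$ with probability at least $1-3e^{-x}$, where*
$$\varepsilon=\omega(6M+3x)+\kappa\Big\{\sqrt{\frac{x+\log M}{KM}}+(M+x)e_n\Big\}.$$

*(ii) Under Condition 1, the same inequalities hold with probability at least $1-1/K$, where*
$$\varepsilon=\omega\big(3(d+4)\log K\big)+\kappa Ad\,e_n\log K.$$

The proof conditions on a coarse description of $\hat F$, which makes the rank transform nearly deterministic. After conditioning, a subsample is close in law to an iid sample from some $Q$ near $P$, and the ranks remove the marginal of that same $Q$. Only the change in the copula remains. No differentiation of the rank transform is needed.

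For a first consequence, let $F_0$ be uniform, let $S$ be 1-Lipschitz in $\|\cdot\|_\infty$, and let $G$ have density at most $g_{\max}$. Then $c_\pm(\varepsilon)$ is within $\varepsilon$ of $G^{-1}(1-\alpha\pm\varepsilon)$. Whenever $\varepsilon<\alpha\wedge(1-\alpha)$, part (i) therefore gives the size bound
$$|\mathbb P(S_n>\tilde c)-\alpha|\le\|G_n-G\|_\infty+(1+g_{\max})\varepsilon+3e^{-x}.$$

### 3.2 Power

Define the probability of disagreement with the oracle,
$$\Delta_n=\mathbb P\big(\mathbb I\{S_n>\tilde c\}\ne\mathbb I\{S_n>c\}\big).$$
It bounds the difference in actual size under a null, and in actual power under an alternative.

**Assumption 1 (Margin).** $c_+(\varepsilon)-c_-(\varepsilon)\le A\varepsilon$ for $0<\varepsilon\le1/A$.

**Assumption 2 (Anti-concentration).** $\mathbb P(|S_n-c|\le z)\le Az+b_n$ for all $z>0$.

For uniform $F_0$ and 1-Lipschitz $S$, Assumption 1 only requires the density of $G$ to be bounded below near $c$. The copula may be singular. Both assumptions follow from the hypotheses of GS's Theorem 4, with $b_n=o(\sqrt{m/n})$; see Appendix B.1.

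**Theorem 2 (Actual size and power).** *Suppose Assumptions 1 and 2 hold with $A$ fixed. The number $L$, and with it $S$ and $C$, may vary arbitrarily with $n$.*

*(i) If $J/\log^2K\to\infty$ and $\omega(a\log K)=o(\sqrt{m/n})$ for every $a>0$, then*
$$\Delta_n\le b_n+o(\sqrt{m/n}).$$

*(ii) If $J\ge K$ and $\omega(D)\le ADm/n$ for all $D\ge1$, then*
$$\Delta_n\le b_n+O\big((m/n)^{2/3}\log^{1/3}(n/m)\big).$$

*(iii) If, in addition to the hypotheses of (ii), Condition 1 holds with $A$ and $d$ fixed, then*
$$\Delta_n\le b_n+O\big((m/n)\log(n/m)\big).$$

*In each case the last term also bounds $|\tilde c-c|$ with probability at least $1-3/K$.*

Example 2 satisfies the hypotheses of (iii) with $\omega\equiv0$ and $b_n=0$. Hence (iii) is sharp up to its logarithm.

For $m=\lfloor n/\log n\rfloor$, approximation errors that decay polynomially in $n$ are negligible in these hypotheses. The requirement $J\ge K$ asks for about $\log n$ permutations, whereas GS suggest $J=100$.

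### 3.3 First-order behaviour for any number of permutations

Now fix $L$, $S$ and $C$. Let $\mathcal C_0$ be the space of continuous functions on $[0,1]$ that vanish at both endpoints.

**Assumption 3 (Differentiability).** There are $g>0$ and a finite measure $\nu$ on $[0,1]$ such that, for every $h\in\mathcal C_0$ and $z\in\mathbb R$,
$$\mathbb P\{R(C+t(h(C)+\varepsilon))\le c+tz\}=1-\alpha+t(gz-\nu h)+o(t)$$
as $t\downarrow0$ and $\varepsilon\to0$ jointly.

This too follows from the hypotheses of GS. Let $V^{(l)}$ be the randomised probability integral transform of $T_m^{(l)}$ under $P$. Define
$$\psi=\frac1g\Big\{\frac1L\sum_l\nu([V^{(l)},1])-\mathbb I\{R(U_P)\le c\}\Big\},\qquad \dot\psi(x)=\frac1m\sum_{i=1}^m\mathbb E[\psi-\mathbb E\psi\mid X_i=x].$$
Put $\sigma_n^2=\operatorname{var}\psi$ and $\tau_n^2=m\operatorname{var}\dot\psi(X_1)\le\sigma_n^2$.

**Theorem 3 (First-order behaviour).** *Suppose Assumption 3 holds and $\omega(0)=o(\sqrt{m/n})$. For any sequence $J$, the Prokhorov distance between $\sqrt{n/m}\,(\tilde c-c)$ and*
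$$\mathcal N\big(0,\ \tau_n^2+(\sigma_n^2-\tau_n^2)/J\big)$$
*tends to zero. If also $\omega(D)=o(\sqrt{m/n})$ for every fixed $D$, then $\tau_n\to0$.*

In particular, $\sqrt{n/m}\,(\tilde c-c)$, clipped to any interval $[-M,M]$, has mean tending to zero. Suppose further, as GS do, that $\|G_n-G_{\rm alt}\|_\infty=o(\sqrt{m/n})$ with $G_{\rm alt}$ differentiable at $c$. The delta method then gives the same conclusion for $\sqrt{n/m}\,\{G_n(\tilde c)-G_n(c)\}$. These are the two conclusions of their Theorem 4, now for the original algorithm.

When $\tau_n\to0$ and $J$ is fixed, $\tilde c$ has asymptotic variance $\sigma_n^2/B$. The $B$ overlapping subsamples then act as $B$ independent ones. This offers an explanation for GS's observation that the method works well with only about seven disjoint subsamples.

## 4 Applications

Throughout this section, $m=\lfloor n/\log n\rfloor$ and $F_0=\Phi$. For a fixed $\gamma\in(0,1)$, each split independently assigns a uniformly chosen $\lfloor\gamma k\rfloor$ of the $k$ observations to a test part.

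### 4.1 Hunt and test

Suppose an arbitrary algorithm uses the remaining observations to choose a function $f$ from a class $\mathcal F_n$. Let $T^{(l)}$ be the $t$-statistic of the values $f(X_i)$ in the test part.

**Proposition 1.** *Suppose every $f\in\mathcal F_n$ has $\operatorname{var}_Pf=1$, $|Pf|\le A_0n^{-1/2}$ and $Pf^4\le A_0$. Then Condition 1 holds with $d=1$ and with $A$ depending only on $A_0$ and $\gamma$.*

Neither the dimension of the data nor the complexity of $\mathcal F_n$ is restricted.

### 4.2 Testing a mean

We now treat two tests in full. Let $X_i\in\mathbb R^p$ have mean $\theta/\sqrt n$, nonsingular covariance $\Sigma$ and uniformly bounded fourth moments. Here $p,\theta,\Sigma$ and $L$ are fixed.

For split $l$, let $Y_l$ and $Y_l'$ be the sums over the test part and its complement, each divided by the square root of its size. Let $\hat\Sigma_l$ be the sample covariance of the test part, and set
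$$T^{(l)}=v_l^\top Y_l\big/(v_l^\top\hat\Sigma_lv_l)^{1/2}.$$
We consider (a) a fixed direction $v_l=v\ne0$, and (b) $v_l=Y_l'$, replaced by $v$ if it vanishes. Case (a) is a studentised form of GS's Example D.1. Case (b) is the test of Kim and Ramdas (2024), which is GS's Example 2.

**Proposition 2.** *Let $S$ be non-decreasing, 1-Lipschitz and positively homogeneous, such as the mean, median or maximum. Suppose $c>0$ and $J\ge K$. In both cases, for every $\theta$,*
$$\Delta_n=O\big((\log\log n)^{5/2}/\log n\big).$$

For comparison, the rate in GS's Theorem 4 is $o(1/\sqrt{\log n})$.

## 5 Discussion

Three questions remain. We do not know whether the exponent $2/3$ is optimal without Condition 1. We do not know whether the logarithm in Theorem 2(iii) can be removed. Finally, for fixed $J$, Theorem 3 describes the critical value, but we have not obtained a general expansion of the actual power.

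## A Proofs of the finite-sample results

### A.1 Moment bounds

The first lemma is a form of the inequality of Keller et al. (2023).

**Lemma A.1.** *Let $\Psi(X_1,\dots,X_n)$ be bounded, with values in a Hilbert space and Hoeffding decomposition $\sum_{\Lambda\subseteq[n]}\Psi_\Lambda$. For $q\ge2$ and $a=3q$,*
$$\mathbb E|\Psi|^q\le\sum_{I\subseteq[n]}a^{q|I|}\,\mathbb EV_I^{q/2},\qquad V_I=\sum_{\Lambda\supseteq I}a^{|\Lambda\setminus I|}\,\mathbb E[|\Psi_\Lambda|^2\mid X_I].$$

*Proof.* For all vectors $u,y$,
$$|u+y|^q\le|u|^q+q|u|^{q-2}\langle u,y\rangle+\tfrac32q^2|u|^{q-2}|y|^2+a^q|y|^q.$$
If $|y|\le|u|/q$, this follows from Taylor's theorem. Otherwise use $|u|<q|y|$ and $(q+1)^q+q^q\le a^q$. For centred $Y$, convexity of $z\mapsto z^{q/2}$ now gives
$$\mathbb E|u+Y|^q\le(|u|^2+a\mathbb E|Y|^2)^{q/2}+a^q\mathbb E|Y|^q.$$

We use induction on $n$, the case $n=0$ being trivial. Apply the last display in the variable $X_n$, with $u=\mathbb E[\Psi\mid X_{[n-1]}]$ and $Y=\Psi-u$.

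The first term is the $q$th power of the norm of $(u,\sqrt a\,Y(X_{[n-1]},\cdot))$, a Hilbert-valued function of $X_{[n-1]}$. The induction hypothesis bounds its mean by the summands with $n\notin I$. Applying the hypothesis to $Y$ with $X_n$ fixed gives the summands with $n\in I$. ∎

Write $\lambda=m/n$. For a symmetric kernel $h$ of order $m$, let $h_k$ be its canonical Hoeffding kernels and $\mathbb U$ its complete U-statistic. Then $\mathbb U_\Lambda=p_kh_k(X_\Lambda)$ for $|\Lambda|=k$, where $p_k=\binom mk/\binom nk\le\lambda^k$. Hence
$$\sum_{|\Lambda|=k}\mathbb E\mathbb U_\Lambda^2\le\lambda^kw_k,\qquad w_k=\binom mk\mathbb Eh_k^2,\qquad\sum_kw_k=\mathbb Eh^2.\tag{1}$$

**Lemma A.2.** *For $f:\mathbb R^L\to[0,1]$, let $h$ be the average of $f(T_m)$ over the external randomness and the orderings of the $m$ observations. For $4\le q\le1/(30\lambda)$,*
$$\Big\|\hat\mu f-\mu_Pf-\lambda\sum_{i=1}^nh_1(X_i)\Big\|_q\le\kappa qe_n.$$

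*Proof.* We have $\mathbb E[\hat\mu f\mid X]=\mathbb U$. Apply Lemma A.1 to $\Psi=\sum_{|\Lambda|\ge2}\mathbb U_\Lambda$, noting that $2a\lambda\le1/5$. By (1), $V_\emptyset\le(a\lambda)^2$.

For $|I|=s\ge1$, the identity $\binom{n-s}{k-s}p_k=p_s\binom{m-s}{k-s}$ gives
$$V_I\le\lambda^{2s}\sum_{k\ge s}(a\lambda)^{k-s}\binom{m-s}{k-s}\mathbb E[h_k^2\mid X_I]\le(2\lambda)^{2s}.$$
Indeed, without the factors $(a\lambda)^{k-s}$, the sum is the conditional second moment of $h$ after centring in each of $s$ arguments. That function is bounded by $2^s$. By (1) again,
$$\sum_{|I|=s}\mathbb EV_I\le\sum_{k\ge2}\binom ksa^{k-s}\lambda^kw_k\le a^{-s}(2a\lambda)^2.$$
Since $a(2a\lambda)^{q-2}\le3q\,5^{2-q}<1/2$, these bounds give
$$\mathbb E|\Psi|^q\le(a\lambda)^q+(2a\lambda)^2\sum_{s\ge1}\{a(2a\lambda)^{q-2}\}^s\le(1+2a)(2a\lambda)^q.$$
Thus $\|\Psi\|_q\le18q\lambda$.

Next write $\hat\mu f=J^{-1}\sum_jZ_j$, where $Z_j$ is the average within permutation $j$. Unconditionally, $Z_j$ averages $K$ iid variables in $[0,1]$. Hoeffding's and Jensen's inequalities give $\|Z_j-\mathbb U\|_q\le\kappa\sqrt{q/K}$. Given $X$, the $Z_j$ are iid with mean $\mathbb U$. Conditional symmetrisation, followed by Khintchine's and Minkowski's inequalities, yields
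$$\|\hat\mu f-\mathbb U\|_q\le\kappa\sqrt{q/J}\sqrt{q/K}=\kappa q/\sqrt B.\qquad∎$$

### A.2 Conditioning and the rank transform

**Lemma A.3.** *There is a universal $\kappa_0\ge30$ with the following property. If $D\ge4$ and $\mathbb P(E)\ge e^{-D}$, then some $Q\in\mathcal Q(3D)$ satisfies*
$$|\mathbb E[\hat\mu f\mid E]-\mu_Qf|\le\eta:=\kappa_0De_n\qquad\text{for all measurable }f:\mathbb R^L\to[0,1].$$

*Proof.* If $D\lambda>1/30$, take $Q=P$. Otherwise let $(1+\rho)P$ be the average over $i$ of the law of $X_i$ given $E$. The law of $X$ given $E$ has density at most $e^D$ with respect to $P^n$. Superadditivity and convexity of relative entropy therefore give
$$P\{(1+\rho)\log(1+\rho)-\rho\}\le D/n.$$
The integrand is at least $\rho^2/(2+2|\rho|/3)$. So $\rho_0=\rho\,\mathbb I\{|\rho|\le1/2\}$ satisfies $P\rho_0^2\le3D/n$ and $P|\rho-\rho_0|\le5D/n$. Put $s=\rho_0-P\rho_0$ and $Q=(1+s)P$, which belongs to $\mathcal Q(3D)$.

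Hölder's inequality gives $|\mathbb E[Z\mid E]|\le e\|Z\|_D$ for any $Z$. By Lemma A.2 with $q=D$,
$$|\mathbb E[\hat\mu f\mid E]-\mu_Pf-mP(\rho h_1)|\le\kappa De_n.$$
Since $|h_1|\le1$ and $Ph_1=0$, replacing $\rho$ by $s$ costs at most $5D\lambda$.

Finally, expand the product in $\mu_Qf=\mathbb E[h\prod_{i\le m}(1+s(X_i))]$. By orthogonality and the Cauchy–Schwarz inequality,
$$|\mu_Qf-\mu_Pf-mP(sh_1)|\le\{(1+Ps^2)^m-1-mPs^2\}^{1/2}\le3D\lambda.\qquad∎$$

**Lemma A.4.** *Suppose deterministic functions $F_1,\dots,F_N$ satisfy $\mathbb P(\min_j\|\hat F-F_j\|_\infty>\delta)\le\beta$. Let $D\ge4$ and $\varepsilon=\omega(3D)+2\delta+3\eta$. Then*
$$\mathbb P\{\tilde c\notin[c_-(\varepsilon),c_+(\varepsilon)]\}\le\beta+2Ne^{-D}.$$

*Proof.* We may assume $\varepsilon<\alpha\wedge(1-\alpha)$. Let $r=c_+(\varepsilon)$, and suppose that
$$E=\{\|\hat F-F_j\|_\infty\le\delta,\ \tilde c>r\}$$
has probability at least $e^{-D}$. Take $Q$ from Lemma A.3. Using $f(y)=L^{-1}\sum_l\mathbb I\{y_l\le x\}$ gives $\|F_Q-F_j\|_\infty\le\delta+\eta$. Hence on $E$ the rank map $\hat F-1/(2BL)$ is uniformly within $\delta'=2\delta+2\eta$ of $F_Q$.

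On $E$ we also have $\tilde G(r)<1-\alpha$. By monotonicity,
$$\hat\mu\{y:R(F_Q(y)+\delta')\le r\}<1-\alpha\quad\text{on }E.$$
The set in this display is deterministic, so Lemma A.3 applies to it. Thus $\mathbb P\{R(U_Q+\delta')\le r\}<1-\alpha+\eta$. Coupling $U_Q$ and $C$ with error $\omega(3D)+\eta$ gives
$$\mathbb P\{R(C+\varepsilon)\le r\}<1-\alpha+\varepsilon,$$
which contradicts the definition of $r$.

For the lower bound, take $r=c_-(\varepsilon)$ and replace $\tilde c>r$ by $\tilde c<r$, which implies $\tilde G(r-)\ge1-\alpha$. The same steps give $\mathbb P\{R(C-\varepsilon)<r\}>1-\alpha-\varepsilon$, again a contradiction. All $2N$ events therefore have probability below $e^{-D}$. ∎

### A.3 Proof of Theorem 1

(i) Let $\hat V$ be the empirical distribution function of the randomised probability integral transforms of all $BL$ entries. Then $\hat F=\hat V\circ F_P$ almost surely. Moreover, $\hat V$ is an average of $JL$ empirical distribution functions $\mathbb F$, each based on $K$ iid uniforms.

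For each such $\mathbb F$, the process $v\mapsto\{\mathbb F(u+v)-\mathbb F(u)-v\}/(1-v)$ is a martingale. Put $\zeta=\hat V-\mathrm{Id}$. For $q\ge2$ and $0\le u\le1-1/M$, the inequalities of Doob, Bernstein and Minkowski give
$$\Big\|\sup_{0\le v\le1/M}|\zeta(u+v)-\zeta(u)|\Big\|_q\le\kappa\Big(\sqrt{\frac q{KM}}+\frac qK\Big).\tag{2}$$

Take $q=x+\log M$, and let $\delta_0$ be $e$ times the right-hand side. By Markov's inequality and a union bound, with probability at least $1-e^{-x}$ the supremum is at most $\delta_0$ for every $u=k/M$.

On that event, $\lfloor\zeta(k/M)/\delta_0\rfloor$ is a walk from zero with steps in $\{-1,0,1\}$. The walk determines $\zeta$, and hence $\hat F$, to within $2\delta_0$. Apply Lemma A.4 with $N=3^M$, $\delta=2\delta_0$ and $D=2M+x$.

(ii) Take $D=(d+4)\log K$. Partition $[0,1]^d$ into $K^d$ cubes of side $1/K$, and let $E_j$ be the event that $(\hat F(x_i))_i$ lies in cube $j$. Discard those $E_j$ with probability below $e^{-D}$. For each remaining one, take $Q_j$ from Lemma A.3.

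Consider the open and closed left half-lines $I$ ending at $F_{Q_j}^{-1}(k/K)$, for $0<k<K$. Put $\delta_1=\eta+A(1/K+2\eta+3D\lambda)$. We claim that each event
$$E_j\cap\{\pm(\hat F(I)-F_{Q_j}(I))>\delta_1\}$$
has probability below $e^{-D}$. Otherwise Lemma A.3 supplies $Q'\in\mathcal Q(3D)$ with
$$\max_i|F_{Q'}(x_i)-F_{Q_j}(x_i)|\le1/K+2\eta,\qquad |F_{Q'}(I)-F_{Q_j}(I)|>\delta_1-\eta,$$
contradicting Condition 1.

By monotonicity between consecutive quantiles, $\min_j\|\hat F-F_{Q_j}\|_\infty\le\delta_1+1/K$ outside an event of probability at most $5K^{d+1}e^{-D}$. Apply Lemma A.4. The total failure probability is at most $7K^{-3}\le1/K$. ∎

### A.4 Proof of Theorem 2

On the event in Theorem 1, the two tests can disagree only if
$$|S_n-c|\le|\tilde c-c|\le c_+(\varepsilon)-c_-(\varepsilon).\tag{3}$$
With $x=\log K$, we obtain $\Delta_n\le b_n+A^2\varepsilon+3/K$ once $\varepsilon\le1/A$.

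For (i), take $M=\lceil a\log K\rceil$. Then $\limsup\sqrt K\varepsilon\le\kappa/\sqrt a$, and $a$ is arbitrary. For (ii), note that $e_n=O(1/K)$ and take $M=\lceil(K\log K)^{1/3}\rceil$. For (iii), use Theorem 1(ii). ∎

## B First-order analysis

### B.1 Checking assumptions

GS assume that $G'$ is continuous and positive near $c$, and impose continuity conditions on the conditional densities of $C$. Their Corollary D.1 then concerns the map $k\mapsto\mathbb P\{R(C+k(C))\le\cdot\}$, defined on càdlàg $k$ with $k(0)=k(1)=0$ and $0\le u+k(u)\le1$. It states that this map is Hadamard differentiable at zero tangentially to $\mathcal C_0$, in the supremum norm near $c$. The derivative is a continuous function $r\mapsto-\nu_rh$, where each $\nu_r$ is a finite measure.

Choose $k_t$ so that $u+k_t(u)$ is the clipped value of $u+t(h(u)+\varepsilon)$ on $[t^2,1)$, and set $k_t=0$ elsewhere. Then $k_t/t\to h$ uniformly. The modification near the endpoints changes probabilities by $O(t^2)$. Assumption 3 follows, with $g=G'(c)$ and $\nu=\nu_c$.

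Assumption 3 implies Assumption 1. If not, there are $\varepsilon_k\le k^{-2}$ with $c_+(\varepsilon_k)-c_-(\varepsilon_k)>k^2\varepsilon_k$. Apply Assumption 3 with $t=k\varepsilon_k$, $h=0$, $\varepsilon=\pm1/k$ and $z=\pm1$. It gives $|c_\pm(\varepsilon_k)-c|\le k\varepsilon_k$ for large $k$, a contradiction.

Finally, if $G_{\rm alt}$ is differentiable at $c$, then Assumption 2 holds with $b_n=2\|G_n-G_{\rm alt}\|_\infty$.

### B.2 Proof of Theorem 3

Put $t=K^{-1/2}$ and $\zeta_n=\{\hat V-\mathrm{Id}-1/(2BL)\}/t$. By (2), $\zeta_n$ is asymptotically equicontinuous, and its endpoint values tend to zero. Passing to subsequences, we may assume that $\zeta_n$ converges weakly to a random element of $\mathcal C_0$. We may also assume that $(\sigma_n,\tau_n)\to(\sigma,\tau)$, and that $J$ is constant or tends to infinity.

**Linearisation.** Define
$$\mathcal D(h,z)=\{y:R(F_P(y)+th(F_P(y)))\le c+tz\},$$
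so that $\tilde G(c+tz)=\hat\mu\,\mathcal D(\zeta_n,z)$. Fix $z$ and $\delta>0$.

Each $h\in\mathcal C_0$ is uniformly continuous, and $\pi(U_P,C)=o(t)$. By monotonicity, Assumption 3 therefore also holds with $U_P$ in place of $C$. So there is $\varepsilon_h\in(0,\delta)$ such that, for large $n$,
$$|\mu_P\mathcal D(h\pm\varepsilon_h,z)-(1-\alpha)-t(gz-\nu h)|\le\delta t.$$

These two sets and $\mathcal D(0,0)$ lie between $\mathcal D(|h|+\varepsilon_h,-|z|)$ and $\mathcal D(-|h|-\varepsilon_h,|z|)$. The measures of the latter pair differ by $O(t)$ if $\varepsilon_h$ is small enough. Since $\operatorname{var}(\hat\mu f)\le t^2\mu_Pf^2$, we get
$$(\hat\mu-\mu_P)\mathcal D(h\pm\varepsilon_h,z)=(\hat\mu-\mu_P)\mathcal D(0,0)+o_p(t).$$

By separability and the portmanteau theorem, a finite union of the open balls with centre $h$ and radius $\varepsilon_h$ contains $\zeta_n$ with probability eventually above $1-\delta$. On each ball, $\mathcal D(\zeta_n,z)$ lies between the two sets $\mathcal D(h\pm\varepsilon_h,z)$. As $\delta$ is arbitrary,
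$$\frac{\tilde G(c+tz)-(1-\alpha)}t=gz-\nu\zeta_n+\frac{(\hat\mu-\mu_P)\mathcal D(0,0)}t+o_p(1)=g(z-W_n)+o_p(1).$$
Here $W_n=(tB)^{-1}\sum_b(\psi_b-\mathbb E\psi)$, with $\psi_b$ the value of $\psi$ in row $b$. The sequence $W_n$ has bounded variance. Applying the display on finite grids of $z$, and using monotonicity of $\tilde G$, gives
$$(\tilde c-c)/t=W_n+o_p(1).\tag{4}$$

**Normal limit.** Let $\varphi_b=\psi_b-\mathbb E\psi-\sum_{i\in\text{block }b}\dot\psi(X_i)$. It has variance $\sigma_n^2-\tau_n^2$, and each of its moments is bounded by Bernstein's inequality. Let $Z_j$ be $t$ times the sum of the $\varphi_b$ in permutation $j$. Each permutation omits fewer than $m$ observations, so
$$W_n=t\sum_{i=1}^n\dot\psi(X_i)+J^{-1}\sum_jZ_j+o_p(1).$$
The first term tends to $\mathcal N(0,\tau^2)$ by Lindeberg's theorem.

Expand $\mathbb E[Z_1^r\mid X]$ over partitions of $\{1,\dots,r\}$. A partition with class sizes $a_1,\dots,a_k$ contributes
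$$K(K-1)\cdots(K-k+1)\,K^{-r/2}\,\mathbb E[\varphi_1^{a_1}\cdots\varphi_k^{a_k}\mid X].$$
This conditional expectation is a U-statistic of order $km$ whose kernel is bounded in $L^2$.

Suppose $s\ge1$ of the $a_i$ equal one. The symmetrised kernel of $\varphi_b$ has no Hoeffding component of degree zero or one. As the blocks are disjoint, the product has none of degree below $2s$. By (1) and $k\le(r+s)/2$, the contribution has $L^2$ norm $O(K^{k-r/2-s})=O(K^{-s/2})$.

If $s=0$, the U-statistic equals its mean plus $o_p(1)$, again by (1). Only partitions into pairs then survive. Thus the conditional moments of $Z_1$, and hence its conditional law, converge in probability to those of $\mathcal N(0,\sigma^2-\tau^2)$.

The $Z_j$ are iid given $X$, so the claim follows for constant $J$. If $J\to\infty$, it follows from
$$\mathbb E\Big(J^{-1}\sum_jZ_j\Big)^2\le\sigma_n^2/J+\mathbb E\big(\mathbb E[Z_1\mid X]\big)^2\to0.$$

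**Vanishing of $\tau_n$.** Since $\tau_n$ does not depend on $J$, we may let $J\to\infty$. For fixed $M$ and $x$, the quantity $\varepsilon$ in Theorem 1(i) satisfies $\limsup\varepsilon/t\le\kappa\sqrt{(x+\log M)/M}$. Let $M\to\infty$ and then $x\to\infty$. Assumption 1 gives $\tilde c-c=o_p(t)$, so the normal limit forces $\tau_n\to0$. ∎

## C Proofs for the applications

The bounds involving $D$ are trivial when $D>n/m$. We therefore take $1\le D\le n/m$. All estimates are uniform over $Q\in\mathcal Q(D)$.

### C.1 Proof of Proposition 1

We have $Qf^4\le2A_0$. The Cauchy–Schwarz inequality gives $Qf=O(\sqrt{D/n})$ and $\operatorname{var}_Qf=1+O(m^{-1/2})$.

Condition on the chosen $f$. By Chebyshev's inequality, the sample variance is $1+O(m^{-1/3})$ outside an event of probability $O(m^{-1/3})$. By the Berry–Esseen theorem, the conditional distribution function of $T_m^{(1)}$ is then $\Phi(\cdot-b)+O(m^{-1/3})$, where
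$$b=\sqrt{\lfloor\gamma m\rfloor}\,Qf=O(\sqrt{Dm/n}).$$
Taylor expansion and averaging give $F_Q=\Phi-(\mathbb Eb)\phi+O(Dm/n)$ uniformly. Condition 1 follows with $x_1=0$. ∎

### C.2 Proof of Proposition 2

Proposition 1 gives Condition 1.

**Gaussian approximation.** Let $Z\sim\mathcal N(\vartheta,\Sigma)$ and $\xi_1,\dots,\xi_L\sim\mathcal N(0,\Sigma)$ be independent. Define $T^*(\vartheta)$ by substituting
$$\hat\Sigma_l=\Sigma,\qquad Y_l=\sqrt\gamma Z+\sqrt{1-\gamma}\,\xi_l,\qquad Y_l'=\sqrt{1-\gamma}\,Z-\sqrt\gamma\,\xi_l.$$
The null copula is $C=\Phi(T^*(0))$. Under $Q$, put $\vartheta=\sqrt m\,\mathbb E_QX_1$. As above, $|\vartheta|^2=O(Dm/n)$ and the covariance is $\Sigma+O(m^{-1/2})$.

We use Yurinskii's coupling (Pollard, 2002, Chapter 10, Theorem 10). Consider a sum of independent centred vectors in fixed dimension, with third absolute moments summing to $\beta$. It can be coupled to within $3\delta$ of a Gaussian vector with the same covariance, outside probability $O(\beta\delta^{-3}(1+|\log(\beta\delta^{-3})|))$.

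Apply this to the centred $(Y_l,Y_l')_l$ given the splits, with $\beta=O(m^{-1/2})$ and $\delta=m^{-1/10}$. Outside probability $O(m^{-1/2})$, the overlap proportions and the $\hat\Sigma_l$ are within $O(m^{-1/4})$ of their limits. The square roots of the actual and limiting covariance matrices then differ by $O(m^{-1/8})$. So $(Y_l,Y_l',\hat\Sigma_l)_l$ is within Prokhorov distance $O(m^{-1/10})$ of its substitute.

Near points where all $|Y_l'|\ge z$ and $|Y_l|\le1/z$, the statistics are Lipschitz with constant $O(z^{-2})$. The remaining points have Gaussian probability $O(z)$. Taking $z=m^{-1/30}$ gives
$$\pi(T_m,T^*(\vartheta))=O(m^{-1/30}).\tag{5}$$
Likewise, $\pi(T_n,T^*(\theta))=O(n^{-1/30})$ under $P$.

**Stability.** In case (a), $T^*(\vartheta)$ has the law of $T^*(0)+b$ for a scalar $b$.

In case (b), the law of $T^*(\vartheta)$ is even in $\vartheta$, so we may draw $Z$ from the equal mixture of $\mathcal N(\pm\vartheta,\Sigma)$. Its $\chi^2$ divergence from $\mathcal N(0,\Sigma)$ is $\cosh(\vartheta^\top\Sigma^{-1}\vartheta)-1=O(|\vartheta|^4)$. Here we take $b=0$.

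In both cases, (5) gives $\pi(T_m,T^*(0)+b)=O(Dm/n)$. Hence $\|F_Q-\Phi(\cdot-b)\|_\infty=O(Dm/n)$, and so $\omega(D)=O(Dm/n)$.

**Densities.** The vector $T^*=T^*(0)$ is a positively homogeneous function of a standard Gaussian vector. Write that vector in polar form as $\varrho\Theta$, and let $\chi$ be the density of $\varrho$. Then $S^*:=S(T^*)=\varrho\,s(\Theta)$ for some function $s$, and $N:=\|T^*\|_\infty\le\varrho$.

At $r>0$, the density of $S^*$ is $r^{-1}\mathbb E[(r/s)\chi(r/s);\,s>0]$. It is continuous by bounded convergence. It is positive because $c>0$ implies $\mathbb P(s>0)>0$.

A shifted standard Gaussian density is bounded by a multiple of the $\mathcal N(0,2I)$ density. So $S(T^*(\theta))$ has bounded density near $c$, and Assumption 2 holds with $b_n=O(n^{-1/30})$.

**Margin.** Let $\varepsilon$ be small, $\ell=\log(1/\varepsilon)$ and $\Gamma=\{\varrho^2\le3\ell,\ \phi(N)\ge\varepsilon\ell\}$. Gaussian tail bounds give $\mathbb P(\Gamma^c)=O(\varepsilon\ell)$. On $\Gamma$ we have $\phi(N+2/\ell)\ge\phi(N)/2$, and therefore
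$$|R(C\pm\varepsilon)-S^*|\le2\varepsilon/\phi(N).$$

Fix $r\in[c/2,2c]$ and let $E=\Gamma\cap\{|S^*-r|\le2\varepsilon/\phi(N)\}$. Condition on $\Theta$. If $E$ is nonempty, then $s>0$ and $E$ lies in the interval $I=\{\varrho:|\varrho s-r|\le2/\ell\}$.

On $I$ we have $\varrho^2\le4\ell$, and $\varrho$ varies by a factor $1+O(1/\ell)$. Thus $\chi(\varrho)$ and $\phi(N)$ vary by bounded factors there. The set $E$ occupies a fraction $O(\varepsilon\ell/\phi(N))$ of the length of $I$. Consequently,
$$\mathbb P(E)\le O(\varepsilon\ell)\,\mathbb E\big[\phi(N)^{-1};N\le2\sqrt\ell\,\big]\le O(\varepsilon\ell)\cdot4L\sqrt\ell,$$
since each coordinate of $T^*$ is standard normal.

The distribution functions of $R(C\pm\varepsilon)$ are therefore within $O(\varepsilon\ell^{3/2})$ of $G$ on $[c/2,2c]$. Positivity of the density gives $c_+(\varepsilon)-c_-(\varepsilon)=O(\varepsilon\ell^{3/2})$.

Theorem 1(ii) applies with $\varepsilon\asymp K^{-1}\log K$. By (3), $\Delta_n=O(K^{-1}\log^{5/2}K)$, and $K\sim\log n$. ∎

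## D The introductory examples

In both examples, $\tilde c=\hat F(\hat q)-1/(4B)$, where $\hat q$ is the empirical $(1-\alpha)$-quantile of the row maxima.

**Example 1.** Let $s_n$ and $s_m$ be the signs for the full sample and for one subsample. Put $w(r)=r^2(1-r)^2$. Given $X$, the statistic $S_n$ is independent of $\tilde c$ and has distribution function $r^2+s_nw(r)$.

The Dvoretzky–Kiefer–Wolfowitz inequality, applied within each permutation, gives $\mathbb E(\tilde c-c)^2=O(1/K)$. Hence (4) holds in $L^1$, and
$$\mathbb P(S_n\le\tilde c)=1-\alpha+w'(c)\,\mathbb E[s_n(\psi_b-\mathbb E\psi)]+o(K^{-1/2}).$$
Here $g=2c$, and the marginals are uniform conditionally on the data. So, given the data and the block, $\psi_b-\mathbb E\psi$ has mean $-s_mw(c)/(2c)$. The stated expansion follows from $\mathbb E(s_ns_m)=\frac2\pi\arcsin\sqrt{m/n}$. ∎

**Example 2.** Under every $Q\ll P$ the two statistics are iid and continuous, so $\omega\equiv0$. Also $G_n(r)=G(r)=r^2$. Condition 1 follows as in Appendix C.1, with $x_1=1/2$.

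Let $k=\lfloor m/2\rfloor$. The ranks are unchanged if the entry with index set $I$ is replaced by
$$\sum_{i\in I}(X_i-\bar X)\Big/\sqrt{k(1-k/n)}.$$
Each row is then bivariate normal with standard marginals and correlation $\rho=-k/(n-k)$.

Given the index sets, entries from different permutations have covariance $(|I\cap I'|-k^2/n)/\{k(1-k/n)\}$. This is $O(n^{-1/2})$ in $L^2$, by the hypergeometric variance formula. Near a nonsingular covariance matrix, total variation between centred Gaussian laws is Lipschitz in the covariance. Hence, uniformly over $f:\mathbb R^2\to[0,1]$,
$$\operatorname{var}(\hat\mu f)=O(1/J+n^{-1/2})=O(K^{-5}).$$

Let $q_\rho$ be the $(1-\alpha)$-quantile of a row maximum. Apply Chebyshev's inequality to the marginal and maximum distribution functions at $q_\rho\pm K^{-3/2}$. This shows that $\tilde c=\Phi(q_\rho)+O(K^{-3/2})$ outside an event of probability $O(K^{-2})$. The size is therefore $1-\Phi(q_\rho)^2+o(1/K)$.

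Finally, expanding the bivariate normal distribution function in $\rho$ gives
$$1-\alpha=\Phi(q_\rho)^2+\rho\,\phi(q_\rho)^2+O(\rho^2).$$
Since $\rho\sim-m/(2n)$ and $q_\rho\to\Phi^{-1}(c)$, the stated expansion follows. ∎
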